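# Generalization of AUC-optimizing extreme learning machines via class-wise second moments

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The generalization theorem for $ELM_M^{AUC}$ follows from one deterministic inequality and the variance of a sample mean.
- No concentration inequality, covering number, symmetrization or stability argument is used.
- The bound has an explicit constant, no logarithm and no explicit factor of the hidden layer width.
- Training sets that miss some classes are covered.

**Abstract**

Yang, Zhang, Lu, Zhang and Kalui bounded the expected excess risk of $ELM_M^{AUC}$, an extreme learning machine that minimizes a square surrogate of multi-class AUC. We give a short, self-contained proof of a stronger bound. When one instance of a pair is held fixed, the loss is the square of a linear form in the augmented features of the other. The sample error is therefore controlled by one second-moment matrix per class. Each empirical matrix is an average of independent terms, so a variance calculation finishes the proof.

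*Keywords:* Extreme learning machine (ELM), Area under the ROC curve (AUC), Multi-class AUC optimization, Generalization analysis

## 1. Introduction

Yang et al. [1] train the output layer of an extreme learning machine by minimizing a regularized square loss over pairs of instances from different classes. Their main theorem, Theorem 6 of Ref. [1], bounds the expected excess risk by an approximation error plus a term of order $\sqrt{n_h\log m/m}$, where $m$ is the sample size and $n_h$ is the number of hidden neurons. The difficulty is that pairs share instances and that the class sizes are random. Their proof combines bounded differences, McDiarmid's inequality, a covering argument from Ref. [2], integration of a tail bound and the delta method.

We know of no other published proof of this theorem, but several methods apply to neighbouring problems. Agarwal and Niyogi [3] analysed bipartite ranking by algorithmic stability. Ref. [4] develops a Rademacher complexity for multi-class AUC. Chen [5] studied least squares ranking by operator approximation. Mourtada and Rosasco [6] gave an elementary analysis of ordinary ridge regression in a well-specified model.

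The closest work exploits the form of the square loss. Gao et al. [7] used the fact that the square AUC objective depends only on the first two moments of each class. Gultekin and Paisley [8] obtained a uniform two-class risk bound from matrix and vector concentration inequalities. Treating a squared projection as a linear functional of a second-moment matrix, and measuring that matrix in Frobenius norm, is familiar from kernel PCA [9, 10]. We borrow these ideas. We combine them with the standard device of replacing one factor of a product measure at a time, so that no dependent sum has to be estimated.

The contributions are as follows.

- We prove Theorem 6 of Ref. [1], in a stronger form, from two short lemmas.
- The same lemmas give the fixed-label results, Theorems 4 and 5 of Ref. [1].
- We correct a missing square in the printed statements and a radius in the fixed-label results. Examples show that both corrections are necessary.

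Section 2 gives the setting and the target statement. Section 3 contains the whole proof. Section 4 makes comparisons, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Thus $\|uu^\top\|=\|u\|^2$, and $u^\top Du\le\|u\|^2\|D\|$ by Cauchy–Schwarz.

Table 1: Symbols

| symbol | meaning |
|---|---|
| $\mathcal S=\{(x_k,y_k)\}_{k=1}^m$ | i.i.d. training set, with inputs $X$ and labels $Y$ |
| $n_c\ge2$, $q=n_c-1$ | number of classes, and number of classes other than a given one |
| $p_j>0$, $P_j$ | probability of class $j$, and law of $x$ given $y=j$ |
| $n_j$ | number of training instances in class $j$ |
| $\hat P_j$ | their empirical distribution (the zero measure if $n_j=0$) |
| $Q_i$, $\hat Q_i$ | $\sum_{j\ne i}P_j$ and $\sum_{j\ne i}\hat P_j$ |

Given $Y$, the inputs are independent and $x_k$ has law $P_{y_k}$.

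### 2.2. Brief review of $ELM_M^{AUC}$

The hidden layer is a fixed measurable map $h:\mathbb R^d\to\mathbb R^{n_h}$. We need only the following part of the assumptions of Ref. [1].

**Assumption 1.** *There is $\kappa>0$ such that $\|h(x)\|\le\kappa$ for all $x$.*

Let $\mathcal H=\{\beta^\top h:\beta\in\mathbb R^{n_h}\}$, and let $\|f\|_{l_2}$ be the least norm of a vector $\beta$ representing $f$. With $l(f,x,x')=(1-f(x)+f(x'))^2$, the expected and empirical risks of the $i$th subproblem are

$$\overline{\mathcal R}_i(f)=\iint l(f,x,x')\,P_i(dx)\,Q_i(dx'),\qquad
\mathcal R_{\mathcal S,i}(f)=\iint l(f,x,x')\,\hat P_i(dx)\,\hat Q_i(dx').$$

These are the risks of Section 4 of Ref. [1], with an empty sum over pairs read as zero. For $C>0$, the algorithm returns $\hat s=(\hat s_1,\dots,\hat s_{n_c})$, where

$$\hat s_i=\operatorname*{argmin}_{f\in\mathcal H}\Big\{\mathcal R_{\mathcal S,i}(f)+\frac{\|f\|_{l_2}^2}{C}\Big\}.$$

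The overall risk is $\overline{\mathcal R}(s)=\sum_i\overline{\mathcal R}_i(s_i)$. We put

$$A_i=\inf_{f\in\mathcal H}\Big\{\overline{\mathcal R}_i(f)+\frac{\|f\|_{l_2}^2}{C}\Big\},\qquad A=\sum_iA_i .$$

### 2.3. The theorem to be proved

Let $s^*$ minimize $\overline{\mathcal R}$ over measurable scoring functions, with $\|s_i^*\|_\infty\le K$. For $m,n_h\ge2$ put $L=n_h\log m-\log(n_h-1)$. Theorem 6 of Ref. [1] is the bound

$$\mathbb E_{\mathcal S}\overline{\mathcal R}(\hat s)-\overline{\mathcal R}(s^*)\le
32\,\overline C'\,n_c^{3/2}(1+\kappa\overline R)^2\sqrt{\frac Lm}
+\inf_{f_1,\dots,f_{n_c}\in\mathcal H}\Big\{\overline{\mathcal R}(f)-\overline{\mathcal R}(s^*)+\sum_i\frac{\|f_i\|_{l_2}^2}{C}\Big\}.\tag{1}$$

Here $\overline C'\approx\overline C\sum_j1/p_j$, with $\overline C$ independent of $m$, $n_h$ and $n_c$. The proof in Ref. [1] takes $\overline R=\max\{\sqrt C,K/\kappa\}$.

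The square on $\|f_i\|_{l_2}$ appears in the algorithm and in Theorem 4 of Ref. [1]. Its omission from the printed Theorems 5 and 6 is a misprint (see Section 4.2).

The infimum in (1) separates over $i$ and equals $A-\overline{\mathcal R}(s^*)$. Hence $s^*$ cancels, and the task is to bound $\mathbb E_{\mathcal S}\overline{\mathcal R}(\hat s)-A$.

## 3. Generalization analysis for $ELM_M^{AUC}$

### 3.1. Error decomposition

Let $G_i=\overline{\mathcal R}_i(\hat s_i)-\mathcal R_{\mathcal S,i}(\hat s_i)$ be the sample error. For every fixed $f\in\mathcal H$, minimality gives

$$\overline{\mathcal R}_i(\hat s_i)\le G_i+\mathcal R_{\mathcal S,i}(f)+\|f\|_{l_2}^2/C.$$

Moreover $\mathbb E_{X|Y}\mathcal R_{\mathcal S,i}(f)\le\overline{\mathcal R}_i(f)$, because the term for classes $(i,j)$ is unbiased if both occur and is zero otherwise. Taking expectations and then the infimum over $f$ yields the usual decomposition

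$$\mathbb E_{X|Y}\overline{\mathcal R}_i(\hat s_i)\le A_i+\mathbb E_{X|Y}G_i.\tag{2}$$

### 3.2. Bounds on the sample error

Define

$$R=\sqrt{Cq},\qquad z(x)=\begin{pmatrix}1\\ h(x)/\kappa\end{pmatrix},\qquad D_j=\int zz^\top\,d(P_j-\hat P_j).$$

The first lemma is deterministic.

**Lemma 1.** *For every training set and every $i$,*

$$G_i\le2(1+\kappa R)^2\Big(q\|D_i\|+\Big\|\sum_{j\ne i}D_j\Big\|\Big).$$

*Proof.* Comparison with the zero function gives $\|\hat s_i\|_{l_2}^2/C\le\mathcal R_{\mathcal S,i}(0)\le q$. So $\hat s_i=\beta^\top h$ with $\|\beta\|\le R$, and $|\hat s_i|\le\kappa R$. The vectors

$$u(x')=\begin{pmatrix}1+\hat s_i(x')\\-\kappa\beta\end{pmatrix},\qquad v(x)=\begin{pmatrix}1-\hat s_i(x)\\ \kappa\beta\end{pmatrix}$$

therefore have squared norm at most $2(1+\kappa R)^2$. They satisfy

$$l(\hat s_i,x,x')=\big(u(x')^\top z(x)\big)^2=\big(v(x)^\top z(x')\big)^2 .$$

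Integrate the loss against

$$P_i\otimes Q_i-\hat P_i\otimes\hat Q_i=(P_i-\hat P_i)\otimes Q_i+\hat P_i\otimes(Q_i-\hat Q_i),$$

using its first expression for the first term and its second for the second. This gives

$$G_i=\int u^\top D_i\,u\;dQ_i+\int v^\top\Big(\sum_{j\ne i}D_j\Big)v\;d\hat P_i .$$

Since $Q_i$ has mass $q$ and $\hat P_i$ has mass at most $1$, the claim follows. □

The matrices $D_j$ involve neither pairs nor the learned functions, so they are easy to estimate.

**Lemma 2.** *For every $j$,*

$$\mathbb E_{X|Y}\|D_j\|^2\le\frac4{\max\{n_j,1\}},\qquad\mathbb E_{\mathcal S}\|D_j\|^2\le\frac8{mp_j}.$$

*Proof.* We have $\|zz^\top\|=\|z\|^2\le2$, which gives the first bound when $n_j=0$. Otherwise, given $Y$, the matrix $-D_j$ is the average of $n_j$ independent centred copies of $zz^\top$. Cross terms have mean zero, so $\mathbb E_{X|Y}\|D_j\|^2\le4/n_j$.

The first bound is at most $8/(n_j+1)$. The second follows because $n_j$ is binomial:

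$$\mathbb E\frac1{n_j+1}=\frac1{(m+1)p_j}\sum_{k=0}^m\binom{m+1}{k+1}p_j^{k+1}(1-p_j)^{m-k}\le\frac1{mp_j}.\qquad\square$$

We first record the consequence for fixed labels. It is not needed for the main theorem. As in Ref. [1], define $\rho_i$ and $\rho$ by

$$\frac1{\rho_im}=\frac{q^2}{n_i}+\sum_{j\ne i}\frac1{n_j},\qquad\frac1\rho=\sum_i\frac1{\rho_i}.$$

**Theorem 1.** *Under Assumption 1, if every class occurs in $Y$, then*

$$\mathbb E_{X|Y}\overline{\mathcal R}_i(\hat s_i)\le A_i+\frac{6(1+\kappa R)^2}{\sqrt{\rho_im}},\qquad
\mathbb E_{X|Y}\overline{\mathcal R}(\hat s)\le A+6(1+\kappa R)^2\sqrt{\frac{n_c}{\rho m}}.$$

*Proof.* Given $Y$, the $D_j$ are independent and centred, so $\mathbb E_{X|Y}\|\sum_{j\ne i}D_j\|^2\le\sum_{j\ne i}4/n_j$. By $(a+b)^2\le2a^2+2b^2$, the last factor in Lemma 1 has conditional second moment at most $8/(\rho_im)$. Since $2\sqrt8<6$, Eq. (2) gives the first bound. Summing over $i$ and applying Cauchy–Schwarz gives the second. □

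For random labels we obtain the main theorem.

**Theorem 2.** *Under Assumption 1, for every $m\ge1$,*

$$\mathbb E_{\mathcal S}\overline{\mathcal R}(\hat s)\le A+12\,q\,(1+\kappa R)^2\sum_{j=1}^{n_c}\frac1{\sqrt{mp_j}}.\tag{3}$$

*In particular, for $m,n_h\ge2$, Eq. (1) holds for every $\overline R\ge\sqrt C$ with $\overline C'=\frac38\sum_j1/p_j$.*

*Proof.* By Lemma 1 and the triangle inequality,

$$\sum_iG_i\le4q(1+\kappa R)^2\sum_j\|D_j\|.$$

By Lemma 2, $\mathbb E_{\mathcal S}\|D_j\|\le\sqrt{8/(mp_j)}$. Sum (2) over $i$, average over $Y$, and use $4\sqrt8<12$ to get (3).

To deduce (1), let $T=\sum_j1/p_j$. Cauchy–Schwarz gives $\sum_jp_j^{-1/2}\le\sqrt{n_cT}$ and $n_c\le\sqrt T$. Hence

$$q\sum_jp_j^{-1/2}\le n_c^{3/2}\sqrt T,\qquad(1+\kappa R)^2\le q\,(1+\kappa\sqrt C)^2\le\sqrt T\,(1+\kappa\overline R)^2 .$$

The last term of (3) is thus at most $12\,T\,n_c^{3/2}(1+\kappa\overline R)^2/\sqrt m$. Finally $L>1$, because $m^{n_h}\ge2^{n_h}\ge4(n_h-1)$. □

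## 4. Comparisons

### 4.1. Comparison of proofs

Relative to Ref. [1], Lemma 1 replaces the bounded-difference estimates, McDiarmid's inequality and the covering argument. No tail bound is produced, so none has to be integrated. The binomial identity in Lemma 2 replaces the approximation $\mathbb E(1/n_j)\approx1/(mp_j)$, which cannot be taken literally because $n_j=0$ has positive probability.

The other approaches need additional steps, even when they are reduced to bounds in expectation.

- A Rademacher argument as in Ref. [4] needs a symmetrization adapted to dependent pairs and a contraction or chaining step. For linear scores, contraction leaves a variance calculation like that of Lemma 2 still to be done.
- A stability argument as in Ref. [3] needs a Lipschitz estimate for the loss and a perturbation bound for the minimizer. It must then exchange training and test points in both arguments of the loss.
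- The moment argument of Ref. [8] rests on matrix and vector concentration inequalities.

Here the only estimate over the inputs is the variance of an average of independent terms. Missing classes need no separate event, since Lemma 1 also holds for zero measures. The cited methods do give results that we do not pursue, such as high-probability bounds and, in Refs. [3, 4], other losses.

### 4.2. Comparison of statements

Theorem 2 proves (1) with the absolute constant $\overline C=3/8$. It shows that the factor $\sqrt L$ can be deleted, and it does not use Assumptions 1 and 3 of Ref. [1]. Since $L>1$, Theorem 1 also gives Theorems 4 and 5 of Ref. [1], with $\overline R=\max\{\sqrt{Cq},K/\kappa\}$.

The following examples justify our two departures from the printed text. They play no part in the proof. Both use $d=1$ and $h_k(x)=\max\{0,1-|x-2k|\}$, so $\kappa=1$. In both, the classes have disjoint supports. The indicator of the $i$th support then serves as $s_i^*$, with zero risk and $K=1$.

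**The penalty must be squared.** Take $n_h=n_c=2$ and $C=100$. Let the two classes be equally likely point masses at $2.9$ and $0$, with features $(0.1,0)$ and $(0,0)$. Whenever both classes occur, the learned weights are $(\pm5,0)$ and $\overline{\mathcal R}(\hat s)=1/2$. The weights $(\pm10,0)$ have zero risk and total unsquared penalty $1/5$. So (1) without the square fails as $m\to\infty$.

**The radius $\sqrt C$ does not suffice for fixed labels.** Ref. [1] obtains this radius by comparison with the zero function, whose empirical risk is $q$ rather than $1$. By Theorem 2, the slip does not affect the validity of (1). It does affect the fixed-label results.

Take $C=1$, $n_h=n_c=m\ge10$, and one training instance per class. Put $\varepsilon=q^{-1/2}$ and let class $k$ be uniform on $\{2k,\,2k+1-\varepsilon\}$. Its training feature is $t_ke_k$, where $e_k$ is the $k$th basis vector and $t_k\in\{1,\varepsilon\}$. The $i$th objective is

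$$\sum_{j\ne i}(1-t_i\beta_i+t_j\beta_j)^2+\|\beta\|^2.$$

With probability $1/2$ we have $t_i=\varepsilon$. Minimizing over the $\beta_j$ with $j\ne i$ then leaves

$$w(\sqrt q-\beta_i)^2+\beta_i^2,\qquad w=\frac1q\sum_{j\ne i}\frac1{1+t_j^2}\in[\tfrac12,1].$$

So the minimizer has $\sqrt q/3\le\beta_i\le\sqrt q/2$ and $\beta_j\le0$ for $j\ne i$. A test instance of class $i$ has feature $e_i$ with probability $1/2$, and therefore

$$\mathbb E_{X|Y}\overline{\mathcal R}_i(\hat s_i)\ge\frac q4\Big(\frac{\sqrt q}3-1\Big)^2 .$$

The risk of each subproblem thus grows at least like $q^2$, and the total at least like $q^3$. Since $A_i\le q$, Theorems 4 and 5 of Ref. [1] with $\overline R=\sqrt C=1$ would bound these by $O(q^{3/2}\sqrt{\log q})$ and $O(q^{5/2}\sqrt{\log q})$. Both bounds fail for large $q$.

## 5. Conclusion and future work

The generalization theorem for $ELM_M^{AUC}$ reduces to estimating one second-moment matrix per class. This gives a short proof of an explicit bound that holds at every sample size. We do not claim that the dependence on $m$, $C$ and $n_c$ in (3) is optimal, and finding the best joint dependence is a natural next question.
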